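# The Worst-Case Iteration Count of Optimistic-Gap Computation in Selective Ambulance Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IDEAL policy of Lin, Long and Nguyen decides whether to send a second ambulance by running a difference-of-convex algorithm (DCA) over a Burg-divergence ball of $d\times d$ matrices. Each iteration is cheap, but their analysis bounds the number of iterations only through the stopping tolerance. We determine how this number depends on the road network. Fix any positive radius, and assume that subproblems are solved exactly. For $d\ge2$ and large $n$, the worst-case count on acyclic networks with $n$ edges, over all tolerances and excluding initial restarts, is
$$2^{\Theta(D\log^2(2n/D))},\qquad D=\min\{d^2,n\}.$$
This is $n^{\Theta(\log n)}$ already for $d=2$, and $2^{\Theta(n)}$ for $d\ge\sqrt n$. The lower bound holds on planar networks whose data and tolerance have polynomial bit length. A second construction concerns early stopping. For every $\alpha<1$ and small tolerance $\epsilon$, there is an instance of size and dimension $O(\log(1/\epsilon))$ on which the algorithm eventually finds the exact gap. After $\Omega(\epsilon^{-\alpha})$ iterations, however, its estimate is still short by a constant fraction of the primary travel time.

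## 1. Introduction

A backup ambulance helps a cardiac-arrest patient only if it leaves promptly. Any computation between the call and the dispatch therefore needs a predictable running time.

Lin, Long and Nguyen [1] propose to send the backup when some plausible traffic scenario makes another route sufficiently faster than the primary route. They call the largest such advantage the *optimistic time gap*. Their policy, IDEAL, estimates it by a DCA that alternates a shortest-path computation with a matrix update. They prove that one iteration has polynomial cost [1, Proposition 4]. They also prove a descent inequality, which gives $O(1/\epsilon)$ iterations at tolerance $\epsilon$ apart from restarts, and show that accumulation points are critical [1, Theorem 4].

One could hope for much more. A network has finitely many routes, road networks are nearly planar, and the embedding dimension $d$ can be small. The algorithm also reoptimizes the whole route in every iteration. We show that these features do not yield a polynomial bound, and we find the bound that they do yield.

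### 1.1. Motivating Examples

Near a multiple of the identity matrix, the algorithm behaves like a simpler iteration. Each edge carries a vector $p_e$ and a number $w_e$, both summed along routes, and the current route $z$ is replaced by
$$
\operatorname*{arg\,max}_{z'}\ \bigl\{2\langle p(z),p(z')\rangle+w(z')\bigr\}. \tag{1}
$$
Three obstacles stand in the way of a long run on a small network.

**Obstacle 1: Parallel Roads Are Expensive.** Take parallel roads $x=0,\dots,J-1$ with $p=x+\frac12$ and $w=x-x^2$. Iteration (1) moves from road $x$ to road $x+1$, so every additional iteration costs an edge.

**Obstacle 2: Available Routes Can Be Skipped.** If $w=2Jx-x^2$ instead, each road is still the best response to some vector. Yet (1) jumps directly to the last road. A network with many parametric shortest paths need not produce a long run.

**Obstacle 3: Independent Stages Move Together.** Put $h$ copies of the first example in series, using orthogonal coordinates. There are now $J^h$ routes, but all copies advance at once, and the run still has length $J$.

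### 1.2. Tight Bounds in Network Size and Dimension

Logarithms written $\log$ are binary. For a network with $n$ edges, put
$$
D=\min\{d^2,n\},\qquad \Lambda(n,d)=D\log^2(2n/D).
$$
Our main result is that the worst-case count on acyclic networks is $2^{\Theta(\Lambda(n,d))}$ for $d\ge2$ and large $n$. The count ranges over all tolerances and excludes initial restarts. In the following regimes, the same order holds for networks with cycles.

| Embedding dimension | Worst-case iteration count |
|---|---|
| $d=2$ | $n^{\Theta(\log n)}$ |
| $2\le d\le n^{1/2-\zeta}$, with $\zeta>0$ fixed | $n^{\Theta(d^2\log n)}$ |
| $d\ge\sqrt n$ | $2^{\Theta(n)}$ |

**Contributions and techniques.**

1. *A planar network that squares an integer.* We replace $J$ parallel roads by a planar network with $2^{O(\sqrt{\log J})}$ edges. Its useful paths have labels $(x,x^2)$ for all $J$ consecutive integers $x$. This exact shape overcomes the first two obstacles.

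2. *A counter that the algorithm cannot shortcut.* We connect $\Theta(D)$ stages in series so that each stage repeatedly waits for its neighbor to finish. The run lengths then multiply. We realize the counter over the Burg ball of any positive radius (Theorem 2), matching the upper bound of Theorem 1.

3. *The cost of stopping early.* For every $\alpha<1$, the bound $O(1/\epsilon)$ cannot be replaced by $\operatorname{poly}(n,d)\,\epsilon^{-\alpha}$. In our examples, a run truncated after exponentially many iterations still misses a constant part of the gap (Theorem 3).

### 1.3. Related Work

Abbaszadehpeivasti, de Klerk and Zamani [2] obtain tight sublinear rates for the DCA, and Gratton and Toint [3] give a simplified analysis. Their slow examples are univariate functions with one or more pieces per iteration, as in Obstacle 1. Related upper bounds appear for the generalized power method [4] and through the Frank–Wolfe method [5]. We are not aware of an earlier superpolynomial lower bound for the algorithm of [1].

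Gusfield [6] showed that a shortest-path problem with one parameter has $n^{O(\log n)}$ breakpoints. Carstensen [7] gave a matching construction, Mulmuley and Shah [8] simplified it, and Gajjar and Radhakrishnan [9] made it planar. Bounds for several parameters are due to Barth, Funke and Proissl [10] and to Chillara, Gajjar and Raja (see [11, Section 7]). Our upper bound adapts Gusfield's doubling argument, and we claim no novelty for that counting. Our squaring network borrows the three-copy recursion of [7, 8] and the use of convex lane-change costs from [9]. Its reuse of a register is in the spirit of Ben-Or and Cleve [12].

Exponential runs are known for symmetric threshold networks [13] and for Lloyd's method [14]. Our counter follows their general plan of coupling components at geometrically separated scales. The circular coordinates in Theorem 3 follow Assouad's embedding [15], and the idea of rising along a nearly critical curve goes back to Whitney [16].

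Chassein and Goerigk [17] prove that evaluating the regret of a path under ellipsoidal uncertainty is NP-hard. That result concerns global optimization. Our lower bounds are unconditional and concern the local method used at dispatch.

## 2. The Dispatch-Time Algorithm and Its Geometry

### 2.1. Instances and the Optimistic Gap

An instance consists of a simple directed network with two depots and a demand node, embeddings $\phi_e\in\mathbb R^d$, a primary route $z_1$, and a radius $\rho>0$. A route is a path from a depot to the demand. The formulation in [1] also permits added cycles, but an optimal solution can contain only cycles with zero embeddings, so we discard them.

Matrices carry the Frobenius inner product and norm. Define
$$
G(z)=\sum_{e\in z}\phi_e\phi_e^\top,\qquad M_z=G(z_1)-G(z),
$$
$$
\Psi(X)=\operatorname{tr}X-\ln\det X-d,\qquad \mathcal X=\{X\succ0:\Psi(X)\le\rho\}.
$$
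Route $z$ takes time $\langle G(z),X\rangle$ in scenario $X$. The optimistic gap is
$$
\delta=\max_{X\in\mathcal X}F(X),\qquad F(X)=\max_z\,\langle M_z,X\rangle\ge0 .
$$
An instance is *normalized* if the nominal primary travel time $\operatorname{tr}G(z_1)$ equals $1$.

Let $\sigma(M)=\max_{X\in\mathcal X}\langle M,X\rangle$. By [1, Theorem 3], for symmetric $M\ne0$ the maximizer is unique and satisfies
$$
X(M)=\bigl(I-M/\gamma(M)\bigr)^{-1},\qquad \gamma(M)>0,\qquad \Psi(X(M))=\rho. \tag{2}
$$
In this notation, [1, Algorithm 2] reads as follows. We assume throughout that $X(M)$ is computed exactly.

> **Dispatch-time DCA.** The inputs are an instance, a tolerance $\epsilon>0$ and a cap $K$. Set $X^{(0)}=I$. For $k=0,\dots,K-1$:
>
> 1. Choose a shortest route $z^{(k)}$ under $X^{(k)}$, and put $M=M_{z^{(k)}}$.
> 2. If $M=0$, restart from a random $X^{(k+1)}\in\mathcal X$.
> 3. Otherwise set $X^{(k+1)}=X(M)$, and stop if $W_k=\langle M,X^{(k+1)}-X^{(k)}\rangle\le\epsilon$.
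>
> Return the value $\widehat\delta$ of $F$ at the last matrix.

An iteration is *proper* if it is not a restart. The *uncapped* algorithm has $K=\infty$.

We describe instances by placing positive semidefinite matrices on the edges of a multigraph. A matrix of rank $r\ge1$ is a sum of $\max\{r,2\}$ matrices $\phi\phi^\top$, so subdivision gives a simple network. For a rational matrix, an $LDL^\top$ factorization and the four-square theorem give $4r$ rational vectors. Bit lengths grow by a constant factor if the matrix is diagonal or is supported on boundedly many coordinates.

### 2.2. Curvature of the Burg Ball

For nonzero $M$ and $M'$, put
$$W(M,M')=\sigma(M')-\langle M',X(M)\rangle.$$
If consecutive iterations use $M$ and $M'$, this is the quantity tested in the second of them.

**Lemma 1 (Burg geometry).** *There is $A\ge1$, depending only on $\rho$, such that the following hold in every dimension and for all nonzero symmetric $M,M'$.*

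*(a) Every $X\in\mathcal X$ satisfies $X\preceq AI$. Moreover, $\|M\|/A\le\gamma(M)\le A\|M\|$ and $\sigma(M)-\operatorname{tr}M\ge\|M\|/A$.*

*(b) $W(M,M')$ lies within a factor $A$ of*
$$\frac{\|M-M'\|^2-(\|M\|-\|M'\|)^2}{\|M\|}.$$

*(c) There is $\beta_0\in[\sqrt{2\rho/d},A]$ such that, for symmetric $H$ with $\|H\|\le1/(2A)$, the matrix $X(I+H)$ is a positive multiple of $I+\beta_0H+E$, where $\|E\|\le A\|H\|^2$.*

On a normalized instance, (a) gives $0\le F\le A$. The descent inequality of [1] then limits the number of proper iterations to $A/\epsilon+1$.

## 3. Finite Termination by Parametric Shortest Paths

A route selected in a proper iteration $k$ is never shortest in an iteration $j\ge k+2$. Counting the ways in which routes can be shortest therefore gives a bound independent of the tolerance.

**Theorem 1 (Upper bound).** *For every radius, tolerance, cap and tie-breaking rule, the number of proper iterations on a network with at most $n$ edges is at most*
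$$\min\bigl\{2^{n+1},\ n^{O(d^2\log n)}\bigr\}.$$
*On an acyclic network it is at most $2^{O(\Lambda(n,d))}$. The implied constants are absolute.*

## 4. A Matching Lower Bound on Planar Networks

### 4.1. Squaring Networks

Suppose that each edge carries a pair $(b_e,a_e)$. For a path, let $(b,a)$ be the sum of its pairs, and put $V=a-b^2$.

**Definition 1 (Squaring network).** A *squaring network of order $J$* is a planar acyclic network with rational labels and with a source and sink on its outer face, such that:

- for each $x\in\{0,\dots,J-1\}$, exactly one source–sink path has $(b,a)=(x,x^2)$;
- every other source–sink path has $V\ge2$.

The paths of the first kind are called *exact*.

A bundle of $J$ parallel edges is a squaring network. Much smaller ones exist.

**Lemma 2 (Small squaring networks).** *For each $m\ge1$ there is a squaring network of order $J=2^{m(m+9)/2}$ with $O(2^{9m})$ edges and labels of $O(m^2)$ bits.*

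### 4.2. The Counter

Fix $h\ge1$ and a squaring network $\Gamma$ of order $J\ge3$ with $|\Gamma|$ edges. Put $T=4J-1$ and $R=6T$. Define functions $\chi$ and $g$ on the nonnegative integers by $g(0)=0$ and the following table.

| $x\bmod4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\chi(x)$ | $-2$ | $1/2$ | $1$ | $-1$ |
| $g(x+1)-g(x)$ | $11$ | $-T$ | $4T+5$ | $-1$ |

Let $g_1(x)=x$, and let $g_i=g$ for $i\ge2$. In both cases $g_i(4j+c)=g_i(4)j+g_i(c)$.

The *counter* consists of $h$ stages in series. Stage $i$ has four parallel branches $c=0,1,2,3$. Each branch is an entry edge followed by a copy of $\Gamma$. Edges receive labels $(p,w)\in\mathbb R^h\times\mathbb R$. Write $\mathbf e_i$ for the unit vectors, with $\mathbf e_0=0$. The entry edge has
$$
p=R^ic\,\mathbf e_i+R^{i-1}\chi(c)\,\mathbf e_{i-1},\qquad w=-R^{2i}c^2+R^{2i-2}g_i(c),
$$
and an edge $e$ of the copy of $\Gamma$ has
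$$
p=4R^ib_e\,\mathbf e_i,\qquad w=-R^{2i}(16a_e+8cb_e)+R^{2i-2}g_i(4)b_e .
$$
Finally, add $\frac12R^h\mathbf e_h$ to the vector of each entry edge of stage $h$. The counter is planar and acyclic.

Call a route *regular* if it uses an exact path in every stage. We identify it with its *state* $x\in\{0,\dots,T\}^h$, where $x_i=4b+c$ in stage $i$. With the convention $x_{h+1}=1$,
$$
p_i(x)=R^i\bigl(x_i+\chi(x_{i+1})\bigr). \tag{3}
$$
All congruences in this construction are modulo $4$. Stage $i$ is *driven* when $x_{i+1}\equiv1$.

**Lemma 3 (Update rule).** *Let $u=0$, or let $u=p(x)$ for a state $x$. Then a regular route $x'$ maximizes $2\langle u,p(z)\rangle+w(z)$ and beats every other route by at least $1/2$. If $u=0$, then $x'=0$. If $u=p(x)$, then:*

1. *If stage $i$ is not driven, $x_i'$ is the point of $\{0,\dots,T\}$ nearest to $x_i+\chi(x_{i+1})$.*
2. *If stage $i$ is driven, $x_i'=x_i+1$, except that $x_i'=x_i$ in the following cases:*
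   - *$x_i=T$;*
   - *$i\ge2$, $x_i\equiv1$ and $x_{i-1}\ne T$;*
   - *$i\ge2$, $x_i\equiv3$ and $x_{i-1}\ne0$.*

Thus a driven stage alternately waits for the stage below it to finish and to rewind.

**Lemma 4 (Length of the run).** *Starting from $x=0$, each of the first $(J-1)^h$ updates changes the state.*

### 4.3. Realization over the Burg Ball

Each coordinate of $p$ is stored in its own off-diagonal matrix entry. Dimension $d$ therefore accommodates $\binom d2$ stages, while every edge matrix has bounded rank.

**Proposition 1 (Realization).** *Let $\Gamma$ be a bundle of $J\ge3$ edges or a network from Lemma 2. Let $\rho>0$ and $1\le h\le\binom d2$. There are a normalized planar acyclic instance of dimension $d$ with $O(h|\Gamma|)$ edges and a number $\epsilon_0\ge J^{-O_\rho(h)}$ with the following properties. The embeddings are rational, with $O_\rho(h\log J)$ bits per entry. For every $\epsilon\le\epsilon_0$, the uncapped algorithm makes at least $(J-1)^h$ iterations, without restarts or ties.*

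**Theorem 2 (Lower bound).** *There are absolute constants $c,n_0>0$ such that the following holds for all $\rho>0$, $d\ge2$ and $n\ge n_0$. There is a normalized planar acyclic instance with at most $n$ edges on which the uncapped algorithm makes at least*
$$2^{c\Lambda(n,d)}$$
*iterations, without restarts or ties, for every $\epsilon\le\epsilon_0$. Here $\epsilon_0\ge2^{-O_\rho(\Lambda(n,d))}$, and the embeddings are rational with $O_\rho(\Lambda(n,d))$ bits per entry.*

*If the network must consist of the primary route and a single chain of bundles of parallel roads, a lower bound of $(2n/D)^{cD}$ still holds for sufficiently small $\epsilon$.*

Since $\Lambda(n,d)=O(n)$, these instances have polynomial encoding length. With its tolerance written in binary, the uncapped algorithm is therefore not a polynomial-time method, even for $d=2$. For $d\ge\sqrt n$, it is exponential even on a chain of parallel roads.

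## 5. The Cost of Stopping Early

The run in Theorem 2 improves the estimate only slightly after its first iteration. One might therefore hope that long runs can be truncated safely. The next theorem rules this out.

**Theorem 3 (Slow progress on a constant scale).** *Fix $\rho>0$ and $\alpha\in(0,1)$. There are $c,C>0$ such that, for every sufficiently small $\epsilon$, some normalized acyclic instance with real embeddings and $n,d\le C\log(1/\epsilon)$ has both of the following properties at tolerance $\epsilon$.*

1. *The uncapped algorithm terminates without restarts and returns the exact gap $\delta$.*
2. *With any cap $K\le c\,\epsilon^{-\alpha}$, the algorithm exhausts the cap and returns $\widehat\delta\le\delta-c$.*

At the dispatch threshold $\delta-c/2$, the full run sends the second ambulance and the truncated run withholds it. This happens although the cap can be exponential in the network size and the run is heading to the global optimum.

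## 6. Conclusions

Apart from restarts, the asymptotic guarantee of [1] can be strengthened to finite termination with a bound independent of the tolerance. On acyclic networks, the best such bound is $2^{\Theta(D\log^2(2n/D))}$, and planarity does not improve its order. The exponent of the tolerance-dependent bound $O(1/\epsilon)$ cannot be lowered at the price of polynomial factors in $n$ and $d$.

These are worst-case results about this algorithm with its prescribed initialization. They do not concern other methods for the gap, or the embeddings learned from the Hong Kong records. We have not optimized constants, and the networks of Theorem 3 are not claimed to be planar. For networks with cycles, our bounds can differ in order when $d=n^{1/2-o(1)}$ and $d=o(\sqrt n)$.

## References

[1] Z. Lin, D. Z. Long and V. A. Nguyen, *Selective ambulance dispatch under contextual travel-time uncertainty*, arXiv:2605.23378, 2026.

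[2] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, *On the rate of convergence of the difference-of-convex algorithm (DCA)*, J. Optim. Theory Appl., 2024; arXiv:2109.13566.

[3] S. Gratton and Ph. L. Toint, *Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof*, arXiv:2601.15970, 2026.

[4] M. Journée, Yu. Nesterov, P. Richtárik and R. Sepulchre, *Generalized power method for sparse principal component analysis*, J. Mach. Learn. Res. 11, 2010.

[5] A. Yurtsever and S. Sra, *CCCP is Frank–Wolfe in disguise*, arXiv:2206.12014, 2022.

[6] D. Gusfield, *Sensitivity analysis for combinatorial optimization*, PhD thesis, University of California, Berkeley, 1980.

[7] P. J. Carstensen, *The complexity of some problems in parametric linear and combinatorial programming*, PhD thesis, University of Michigan, 1983.

[8] K. Mulmuley and P. Shah, *A lower bound for the shortest path problem*, J. Comput. System Sci. 63, 2001.

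[9] K. Gajjar and J. Radhakrishnan, *Parametric shortest paths in planar graphs*, FOCS 2019; arXiv:1811.05115.

[10] F. Barth, S. Funke and C. Proissl, *An upper bound on the number of extreme shortest paths in arbitrary dimensions*, ESA 2022.

[11] *Polyhedral structures for parametric linear programs*, arXiv:2612.23316, 2026.

[12] M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput. 21, 1992.

[13] E. Goles and J. Olivos, *The convergence of symmetric threshold automata*, Inform. and Control 51, 1981.

[14] A. Vattani, *k-means requires exponentially many iterations even in the plane*, Discrete Comput. Geom. 45, 2011.

[15] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France 111, 1983.

[16] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1, 1935.

[17] A. Chassein and M. Goerigk, *Min-max regret problems with ellipsoidal uncertainty sets*, arXiv:1606.01180, 2016.

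## Appendix A. Technical Proofs for Section 2

**Proof of Lemma 1.** Here $\asymp$ and $O(\cdot)$ hide positive constants depending only on $\rho$.

The value $\Psi(Y)$ is the sum of the nonnegative terms $\mu-\ln\mu-1$ over the eigenvalues $\mu$ of $Y$. Hence the eigenvalues of matrices in $\mathcal X$ lie in a compact subinterval of $(0,\infty)$ determined by $\rho$. We have $\nabla\Psi(Y)=I-Y^{-1}$, and the Hessian form is $\operatorname{tr}(Y^{-1}HY^{-1}H)\asymp\|H\|^2$ on the convex set $\mathcal X$. Therefore, for $Y,Y'\in\mathcal X$,
$$
\|\nabla\Psi(Y)-\nabla\Psi(Y')\|\asymp\|Y-Y'\|, \tag{4}
$$
$$
\Psi(Y)-\Psi(Y')-\langle\nabla\Psi(Y'),Y-Y'\rangle\asymp\|Y-Y'\|^2. \tag{5}
$$

(a) Write $X=X(M)$. By (2), $M=\gamma(M)\nabla\Psi(X)$ and $\Psi(X)=\rho$. Taking $(Y,Y')=(X,I)$ in (4) and (5) gives $\|\nabla\Psi(X)\|\asymp1$, so $\gamma(M)\asymp\|M\|$. By convexity,
$$\sigma(M)-\operatorname{tr}M=\gamma(M)\langle\nabla\Psi(X),X-I\rangle\ge\gamma(M)\rho .$$

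(b) Write $X'=X(M')$, $\hat M=M/\|M\|$ and $\hat M'=M'/\|M'\|$. Since $\Psi(X)=\Psi(X')$, relation (5) gives
$$\langle\hat M',X'-X\rangle\asymp\|X-X'\|^2 .$$
Add the same relation with the roles exchanged. The Cauchy–Schwarz inequality then gives $\|X-X'\|=O(\|\hat M-\hat M'\|)$. Conversely,
$$\|\hat M-\hat M'\|\le\frac{2\|\nabla\Psi(X)-\nabla\Psi(X')\|}{\|\nabla\Psi(X)\|}=O(\|X-X'\|).$$
Thus $W(M,M')\asymp\|M'\|\,\|\hat M-\hat M'\|^2$. Expanding the square shows that this last expression equals the fraction in (b).

(c) Put $t=1/\gamma(I+H)$ and $t_0=1/\gamma(I)$. Then $X(I)=(1+\beta_0)I$ with $\beta_0=t_0/(1-t_0)>0$. The eigenvalue bounds give $\beta_0=O(1)$ and $1-t_0\asymp1$. Also,
$$\rho=d\bigl(\beta_0-\ln(1+\beta_0)\bigr)\le d\beta_0^2/2 .$$
For small $\|H\|$, part (a) gives $t=O(1)$, and the proof of (b) gives $\|X(I+H)-X(I)\|=O(\|H\|)$. By (4), $\|t(I+H)-t_0I\|=O(\|H\|)$, so $|t-t_0|=O(\|H\|)$. Hence
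$$X(I+H)=(1-t)^{-1}(I-\beta H)^{-1},\qquad \beta=\frac t{1-t}=\beta_0+O(\|H\|).$$
The Neumann series proves (c). Finally, choose $A$ large enough for all three parts. ∎

## Appendix B. Technical Proofs for Section 3

**Proof of Theorem 1.** A proper iteration $k$ satisfies
$$F(X^{(k+1)})\ge\sigma(M_{z^{(k)}})=F(X^{(k)})+W_k .$$
Unless it is the last iteration, $W_k>0$. So all later iterations are proper, and $F$ increases strictly along them. For any iteration $j\ge k+2$,
$$F(X^{(j)})>F(X^{(k+1)})\ge\sigma(M_{z^{(k)}})\ge\langle M_{z^{(k)}},X^{(j)}\rangle. \tag{6}$$
Thus $z^{(k)}$ is not shortest under $X^{(j)}$. Each route is therefore used in at most two proper iterations, which gives the bound $2^{n+1}$. This settles the case $d^2\ge n$. Assume from now on that $D=d^2<n$.

Suppose first that the network is acyclic. Discard isolated nodes and cut a topological order into at most $D$ consecutive blocks, each with at most $s=\lceil2n/D\rceil$ nodes. For $u,v$ in one block, let $\Delta_t(u,v)$ be the least travel time of a $u$–$v$ walk inside the block with at most $2^t$ edges. It is a function of $X$, possibly identically infinite, and
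$$\Delta_{t+1}(u,v)=\min_y\{\Delta_t(u,y)+\Delta_t(y,v)\}.$$

We partition the positive definite cone into relatively open convex cells on which every finite $\Delta_t$ is linear. One cell suffices for $t=0$. To pass from $t$ to $t+1$, split each cell according to the signs of the differences between the finite candidates in these minima. There are at most $Ds^4$ differences, and each is linear on the cell.

In dimension at most $D$, any $q\ge D$ linear functions have at most
$$\sum_{i\le D}2^i\binom qi\le(2eq/D)^D$$
sign patterns, zeros included. So each cell splits into at most $(2es^4)^D$ cells. After $\lceil\log s\rceil$ rounds there are $2^{O(D\log^2s)}$ cells, and all distances inside blocks are linear on each.

A path that is shortest inside its block at one point of a cell is shortest throughout that cell. Indeed, its excess over the distance is linear, is nonnegative on the cell, and vanishes at a relative interior point.

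Classify a proper iteration $k$ by the cell of $X^{(k)}$, the depot of $z^{(k)}$, and the set of edges of $z^{(k)}$ that join different blocks. That set has fewer than $D$ elements, so there are at most $(en/D)^D$ choices for it. If $k<j$ have the same class, their routes have segments with the same endpoints in each block. The preceding paragraph then shows that $z^{(k)}$ is shortest under $X^{(j)}$. By (6), each class contains at most two iterations. This gives $2^{O(\Lambda(n,d))}$.

For a general network, use the same argument with a single block of at most $2n$ nodes. This gives $n^{O(d^2\log n)}$. ∎

## Appendix C. Technical Proofs for Section 4

**Proof of Lemma 2.** Put $\mathcal I_m=\{0\}$. For $\ell=m-1,\dots,0$, put
$$\mathcal I_\ell=\{32\cdot2^\ell x+y:\ x\in\mathcal I_{\ell+1},\ y\in\{0,\dots,2^\ell-1\}\}.$$
For $|\theta|\le1/4$ we construct a plane acyclic network $\Gamma_\ell(\theta)$ in a rectangle. It has $2^\ell$ inputs on the left and $2^\ell$ outputs on the right, numbered upward from $0$. It will have two properties.

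- For each input $r$ and each $x\in\mathcal I_\ell$, exactly one path from input $r$ to output $r$ has $b=x+\theta r$ and $V=0$. We call these paths *tight*.
- Every other input–output path has $V\ge1/8$.

For $\ell=m$, join input $r$ to output $r$ by an edge labeled $(\theta r,\theta^2r^2)$. For $\ell<m$, put
$$B=2^\ell,\qquad L=32B,\qquad \xi=1-\theta\in[3/4,5/4].$$

*The ramp.* Take nodes $(t,j)$ with $0\le t<B$ and $0\le j<2B$. All ramp edges have $b$-label zero. For $t\ge1$, join $(t-1,j)$ to $(t,j)$ with $a$-label $0$. Also join it to $(t,j+1)$, when that node exists, with $a$-label $\xi(2t-1)/2$. Input $r<B$ enters $(0,r)$ by an edge with $a$-label $-\xi(1+\xi)r^2/2$. Output $s<2B$ is reached from $(B-1,s)$ by an edge with $a$-label $-(1+\xi)s^2/2$.

The ramp is plane. It joins $r$ to $s$ exactly when $0\le s-r<B$. The unique cheapest path climbs in its first $s-r$ steps, and its $a$-label is
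$$\frac\xi2(s-r)^2-\frac{1+\xi}2(s^2+\xi r^2)=-\frac12(s+\xi r)^2. \tag{7}$$
Every other path between these terminals costs at least $\xi$ more.

*The recursion.* Concatenate, from left to right,
$$\Gamma_{\ell+1}(-2\xi/L),\quad\text{the ramp},\quad\Gamma_{\ell+1}(2/L),\quad\text{the reversed ramp},\quad\Gamma_{\ell+1}(-2\xi/L).$$
The reversed ramp is the mirror image of the ramp, directed from left to right, with the same labels. Identify terminals with equal numbers, keep the lowest $B$ outer inputs and outputs, and delete edges on no input–output path. The result is plane, and the new parameters have absolute value at most $1/4$.

Put $(\omega_1,\omega_2,\omega_3)=(\frac14,\frac12,\frac14)$. In the $j$th recursive copy, multiply the $b$-labels by $\omega_jL$ and the $a$-labels by $\omega_jL^2$.

Consider an input–output path. Let $b_j$ and $V_j$ be the values of its part in copy $j$ before rescaling, and let $t_1,t_2$ be its $a$-labels in the ramps. Then $b=L\sum_j\omega_jb_j$, and
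$$
V=L^2\sum_j\omega_jV_j+L^2\sum_{i<j}\omega_i\omega_j(b_i-b_j)^2+t_1+t_2. \tag{8}
$$
Since $0\le s+\xi r\le13B/4$ in (7), we have $t_1+t_2\ge-11B^2$. There are three cases.

*Case 1: one of the three parts is not tight.* Then $V\ge L^2/32-11B^2=21B^2$.

In the other two cases, the parts stay on terminals $r,s,r'$, respectively. For some $x_1,x_2,x_3\in\mathcal I_{\ell+1}$,
$$Lb_1=Lx_1-2\xi r,\qquad Lb_2=Lx_2+2s,\qquad Lb_3=Lx_3-2\xi r'.$$

*Case 2: the $x_j$ are not all equal.* Then $L|b_j-b_2|\ge L-13B/2>25B$ for $j=1$ or $j=3$. By (8), $V\ge625B^2/8-11B^2>21B^2$.

*Case 3: all $x_j$ equal $x$.* The middle term of (8) is
$$\tfrac12(s+\xi r)^2+\tfrac12(s+\xi r')^2+\tfrac14\xi^2(r-r')^2 .$$
By (7), $V$ equals $\xi^2(r-r')^2/4$ plus the excess costs in the two ramps. So $V\ge1/8$ unless $r=r'$ and both ramp paths are cheapest. In that event $V=0$ and $b=Lx+(s-r)+\theta r$. For each $r$, every element of $\mathcal I_\ell$ arises exactly once as $Lx+(s-r)$. This completes the induction.

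For $\ell=0$ we have $B=1$, so Case 3 produces only tight paths. Hence $\Gamma_0(0)$ has one path labeled $(x,x^2)$ for each $x\in\mathcal I_0$, and all its other paths have $V\ge21$.

*Filling the gaps.* Use the mixed radices $32\cdot2^\ell$ for $0\le\ell<m$, whose product is $J$. The set $\mathcal I_0$ consists of the numbers whose $\ell$th digit is below $2^\ell$ for every $\ell$. So $\{0,\dots,J-1\}$ is a disjoint union of $32^m$ translates $c+\mathcal I_0$.

For each translate, take a copy of $\Gamma_0(0)$, replace $a_e$ by $a_e+2cb_e$, and prepend an edge labeled $(c,c^2)$. This adds $c$ to $b$ and preserves $V$. The parallel composition of these copies is a squaring network of order $J$.

The edge counts satisfy $|\Gamma_\ell|\le3|\Gamma_{\ell+1}|+O(4^\ell)$ and $|\Gamma_m|=2^m$. The final network thus has $O(32^m12^m)=O(2^{9m})$ edges. All labels are dyadic, and each level adds $O(m)$ bits. ∎

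**Proof of Lemma 3.** Write $u_i=R^i\lambda_i$ and $\lambda_0=0$. Each $\lambda_i$ lies in $\frac12\mathbb Z\cap[-2,T+1]$. Consider a path through branch $c$ of stage $i$, and put $y=4b+c$. Up to a term independent of the path, its contribution to the score is $R^{2i-2}(-R^2Q+E)$, where
$$Q=(y-\lambda_i)^2+16V,\qquad E=2\lambda_{i-1}\chi(c)+g_i(c)+g_i(4)b .$$
The stages can therefore be optimized separately. Since $|b|\le(T+2+Q)/4$ and $T\ge11$,
$$|E|\le4(T+1)+(3T+16)+\tfrac14(3T+15)(T+2+Q)\le3T^2(1+Q).$$

The least value $Q_0$ of $Q$ is at most $4$. It is attained precisely by the exact paths whose positions $y$ are nearest to $\lambda_i$. Other exact paths have $Q\ge Q_0+1$, and inexact paths have $Q\ge32$. In the quantity $-R^2Q+E$, a nearest position thus beats each path with $Q>Q_0$ by at least
$$R^2(Q-Q_0)-3T^2(2+Q+Q_0)\ge(R^2-33T^2)(Q-Q_0)\ge1 .$$

This proves the lemma whenever the nearest position is unique. The remaining case is a driven stage with $x_i<T$, where $\lambda_i=x_i+\frac12$. The advantage of $x_i+1$ over $x_i$ is then their difference in $E$. For $i=1$ it equals $1$. For $i\ge2$ it equals
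$$2\bigl(x_{i-1}+\chi(x_i)\bigr)\bigl(\chi(x_i+1)-\chi(x_i)\bigr)+g(x_i+1)-g(x_i).$$
For $x_i\equiv0,1,2,3$, respectively, this expression is
$$5x_{i-1}+1,\qquad x_{i-1}-T+\tfrac12,\qquad4(T-x_{i-1})+1,\qquad1-2x_{i-1}.$$
Each has absolute value at least $1/2$, and the signs give rule 2. ∎

**Proof of Lemma 4.** We first show, by induction on $i$, that a stage driven at all sufficiently late times reaches $T$. Its position is eventually nondecreasing. If it settles below $T$, then $i\ge2$ and $x_i\equiv1$ or $3$. In the first case, stage $i-1$ is driven from then on and reaches $T$. In the second case, rule 1 lowers $x_{i-1}$ to $0$. Either event makes stage $i$ advance, a contradiction. In particular, $x_h$ reaches $T$.

A *sweep* of stage $i$ is a time interval during which the stage is driven and moves from $0$ to $T$. We claim that a sweep takes at least $(J-1)^i$ updates. For $i=1$ it takes at least $T$ updates.

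Let $i\ge2$ and $1\le j\le J-1$. During a sweep, $x_i$ moves from $4j-1$ to $4j$ between some times $t$ and $t+1$. By rule 2, $x_{i-1}=0$ at time $t$. The shifts $\chi(4j-1)$ and $\chi(4j)$ are negative, so $x_{i-1}$ is still $0$ at time $t+2$. At that time $x_i=4j+1$, and it stays there until $x_{i-1}=T$. This waiting interval is a sweep of stage $i-1$. The $J-1$ intervals are disjoint, which proves the claim.

Thus $x_h$ first reaches $T$ after at least $(J-1)^h$ updates. Every update up to that time changes the state, because an unchanged state would remain fixed forever. ∎

**Proof of Proposition 1.** Formula (2) gives $X(M\oplus0)=X(M)\oplus I$. We may therefore work in dimension $\min\{d,h+1\}$ and pad the embeddings with zeros. So assume $d\le h+1$; the inequality $h\le\binom d2$ still holds.

Choose an integer $U\ge d+1$ that bounds the size of the counter and the values $\|p\|$ and $|w|$ of all its edges and routes. We can take $\log U=O(h\log J)$. Let $\eta=c_\rho U^{-4}$, where $c_\rho>0$ is a sufficiently small rational constant. Let $\tilde\beta$ be a rational number of $O_\rho(\log U)$ bits with $|\tilde\beta-\beta_0|\le\eta$.

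*The instance.* Assign a different pair $\{j,j'\}\subseteq\{1,\dots,d\}$ to each $i\le h$, and put $Z_i=\mathbf e_j\mathbf e_{j'}^\top+\mathbf e_{j'}\mathbf e_j^\top$. These matrices are orthogonal, have zero diagonal, and satisfy $\|Z_i\|^2=2$. For an edge or route with labels $(p,w)$, define
$$H=\eta\sum_ip_iZ_i+\eta^2\tilde\beta w\,\mathbf e_1\mathbf e_1^\top .$$
Then $\|H\|=O_\rho(\eta U)\le1/(2A)$.

The matrices $H_e$ of stage $i$ are supported on a common set of at most five coordinates. Let $P_i$ be the diagonal projector onto that set. Number the nodes by consecutive integers $\pi(v)$ in topological order. Give an edge $e=(v,v')$ of stage $i$ the matrix
$$\bigl(\pi(v')-\pi(v)\bigr)P_i-H_e .$$
It is positive semidefinite and has rank at most five.

The first terms telescope within each stage. So $G(z)=\Pi-H_z$ for every counter route, where $\Pi$ is a fixed nonnegative diagonal matrix. Let the counter join the second depot to the demand. Join the first depot to the demand by a separate primary route with $G(z_1)=\Pi+I$. Then
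$$M_z=I+H_z\succ0$$
for every counter route. The algorithm therefore never selects the primary route and never restarts.

*The trajectory.* Under $X(M_z)$, Lemma 1(c) shows that the algorithm ranks routes $z'$ by
$$
\operatorname{tr}H_{z'}+\beta_0\langle H_z,H_{z'}\rangle+O_\rho(\eta^3U^3)
=\beta_0\eta^2\bigl(w(z')+2\langle p(z),p(z')\rangle\bigr)+O_\rho(\eta^3U^3).
$$
Under $X^{(0)}=I$, the same expression applies with $p(z)$ replaced by $0$. Since $\beta_0\ge\sqrt{2\rho}/U$, the error is below $\beta_0\eta^2/8$ for small $c_\rho$. The margin in Lemma 3 now shows that the algorithm starts at state $0$ and follows the update rule without ties.

*The stopping test.* Lemma 1(a) gives $W_0\ge1/A$. For distinct states $x,x'$, apply (3) at the largest index where they differ. This gives $\|p(x)-p(x')\|\ge1$, so $\|M_x-M_{x'}\|^2\ge2\eta^2$. Also $\|M_x\|^2=d+O_\rho(\eta^2U^2)$, and likewise for $x'$. Hence
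$$(\|M_x\|-\|M_{x'}\|)^2=O_\rho(\eta^4U^4)\le\eta^2 .$$
Lemma 1(b) gives $W(M_x,M_{x'})\ge\eta^2/(AU)$.

Divide all edge matrices by $\operatorname{tr}G(z_1)=O(U)$. This normalizes the instance, preserves the trajectory, and divides each $W_k$ by the same factor. Put
$$\epsilon_0=\frac{\eta^2}{2AU\operatorname{tr}(\Pi+I)} .$$
For $\epsilon\le\epsilon_0$, the algorithm continues as long as the state changes. Lemma 4 gives the iteration count. Subdivision as in Section 2.1 gives the stated size and bit lengths. ∎

**Proof of Theorem 2.** Choose an absolute constant $C_1\ge1$ such that Proposition 1 uses at most $C_1h2^{9m}$ edges with Lemma 2, and at most $C_1hJ$ edges with a bundle. Put
$$n_0=2^{10}C_1,\qquad h=\lceil D/n_0\rceil,\qquad y=n/(C_1h).$$
Then $h\le\binom d2$ and $h=\Theta(D)$. For $n\ge n_0$ we have $h\le2n/n_0$. Hence $y\ge2^9$ and $\log y=\Theta(\log(2n/D))$.

Apply Lemma 2 with $m=\lfloor(\log y)/9\rfloor\ge1$. The resulting instance has at most $n$ edges, and both $h\log J$ and $h\log(J-1)$ are $\Theta(hm^2)=\Theta(\Lambda(n,d))$. Proposition 1 proves the first assertion. For the second, use a bundle with $J=\lfloor y\rfloor$. ∎

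## Appendix D. Technical Proofs for Section 5

**Proof of Theorem 3.** Apart from the notation of Section 2, symbols are local to this proof.

*Constants.* Choose an integer $\ell\ge2$ and $\beta\in(2,3)$ with $(1-1/\ell)/\log\beta\ge\alpha$. Put
$$S=\frac{2\beta}{\beta-2},\qquad\kappa=\frac1{4A},\qquad\lambda=210A^2,\qquad\Xi=A^2\lambda S .$$
Choose an integer $s\ge2\ell$ with $2\sqrt\Xi\,(\sqrt\beta/2)^s\le2^{-2\ell}$, and then an integer $q\ge\max\{2^{s+2},\lambda S\}$. These constants depend only on $\rho$ and $\alpha$. Let $m$ be the largest multiple of $\ell$ for which $u=\beta^{-m}/(81q^2)$ satisfies $4u/A>\epsilon$. Then $\beta^m=\Theta(1/\epsilon)$.

*The matrices.* For $0\le k<2^m$, write $k_i=\lfloor k/2^i\rfloor$. Let $|a|_q$ be the distance from $a$ to $q\mathbb Z$, and define
$$\tau(k)=\sum_{i=0}^{m-1}\beta^ik_i,\qquad Q(k,j)=\sum_{i=0}^{m-1}\beta^i|j_i-k_i|_q^2 .$$
For $k<j$, let $\nu$ be the highest binary position at which they differ. Then $j_\nu-k_\nu=1$, and $0\le j_i-k_i<2^{\nu+1-i}$ for $i\le\nu$. Therefore
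$$
\beta^\nu\le\tau(j)-\tau(k)\le S\beta^\nu,\qquad Q(k,j)\ge\beta^\nu,\qquad Q(k,k+1)=\tau(k+1)-\tau(k). \tag{9}
$$

Let $\Omega(a)$ be the orthogonal projector onto the line through $(\cos(\pi a/q),\sin(\pi a/q))$. It has period $q$ in $a$, and
$$\|\Omega(a)-\Omega(a')\|=\sqrt2\,\bigl|\sin(\pi(a-a')/q)\bigr|$$
lies between $2|a-a'|_q/q$ and $5|a-a'|_q/q$. Put $r_i=\frac19\beta^{(i-m)/2}$ and $t_k=\lambda u\tau(k)$. In dimension $2m+2$, define
$$Y_k=\bigoplus_{i=0}^{m-1}r_i\Omega(k_i),\qquad M_k=\operatorname{diag}\bigl(\tfrac12+t_k,\,-(1+\kappa)t_k\bigr)\oplus(-Y_k).$$
We have $\sum_ir_i<0.3$, and (9) gives $0\le t_k\le1/(81\lambda S)$. Thus $\frac12\le\|M_k\|\le1$.

*The network.* The primary route has matrix $\mathbf e_1\mathbf e_1^\top$, so the instance is normalized. Take nodes $(i,a)$ with $0\le i\le m$ and $a\in\mathbb Z_q$. Join the second depot to $(m,0)$ with matrix $(\frac12-t_{2^m-1})\mathbf e_1\mathbf e_1^\top$. For $x\in\{0,1\}$, join $(i+1,a)$ to $(i,2a+x)$. This edge carries
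$$t_{2^i}\operatorname{diag}\bigl(1-x,(1+\kappa)x\bigr)$$
in the leading block and $r_i\Omega(2a+x)$ in block $i$. Merge the nodes of level $0$ into the demand.

Routes from the second depot correspond to the integers $k<2^m$, read from the highest bit. Since $\tau$ is linear in the bits, route $k$ has gap matrix $M_k$. After subdivision there are $O(qm)$ edges.

*Costs and gains of a move.* Let $k<j$. The bounds on $\Omega$ give
$$4uQ(k,j)\le\|Y_j-Y_k\|^2\le25uQ(k,j).$$
By (9), the squared distance between the leading blocks is at most $5(t_j-t_k)^2\le uQ(k,j)$. Since $\|Y_j\|=\|Y_k\|$, the distance between the leading blocks also bounds $\bigl|\|M_j\|-\|M_k\|\bigr|$. Lemma 1(b) yields
$$\frac{4u}AQ(k,j)\le W(M_k,M_j)\le52Au\,Q(k,j). \tag{10}$$

Put $v_k=\sigma(M_k)$. All $Y_k$ have the same spectrum, so $v_k=\varphi(t_k)$, where
$$\varphi(t)=\sigma\Bigl(\operatorname{diag}\bigl(\tfrac12+t,-(1+\kappa)t\bigr)\oplus(-Y_0)\Bigr).$$
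The maximizer $X$ is unique, so $\varphi'(t)=X_{11}-(1+\kappa)X_{22}$. On $[0,t_{2^m-1}]$, formula (2) and Lemma 1(a) give $1+1/(2A)\le X_{11}\le A$ and $0<X_{22}\le1$. Hence $\kappa\le\varphi'\le A$, and
$$\kappa\lambda u\bigl(\tau(j)-\tau(k)\bigr)\le v_j-v_k\le A\lambda u\bigl(\tau(j)-\tau(k)\bigr). \tag{11}$$
Since $\kappa\lambda>52A$, relations (9)–(11) imply
$$v_{k+1}-v_k>W(M_k,M_{k+1}). \tag{12}$$

*The trajectory.* The value $\operatorname{tr}M_k=\frac12-\sum_ir_i-\kappa t_k$ is uniquely maximal at $k=0$ and is positive there. So the algorithm first selects route $0$, and $W_0\ge1/(2A)>\epsilon$.

Under $X(M_k)$, route $j$ scores $v_j-W(M_k,M_j)$, and the primary route scores $0<v_k$. Routes $j\le k$ score at most $v_k$. If $k<2^m-1$, route $k+1$ scores more than $v_k$ by (12). The algorithm therefore jumps to some $j>k$ with $W(M_k,M_j)<v_j-v_k$. By (9)–(11), every jump satisfies
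$$Q(k,j)<\Xi\beta^\nu. \tag{13}$$
It also satisfies $W(M_k,M_j)\ge4u/A>\epsilon$. So the uncapped algorithm stops only at route $2^m-1$, where it returns $v_{2^m-1}=\delta$. This proves assertion 1.

*Counting the jumps.* Divide the $m$ binary positions into consecutive blocks of length $\ell$. Call an integer *mixed* if none of its blocks is constant. There are
$$(2^\ell-2)^{m/\ell}\ge2^{m(1-1/\ell)}$$
mixed integers. By complementing bits, exactly half of them lie below $2^{m-1}$.

Consider a jump from $k$ to $j$. If $\nu<s$, the interval $[k,j]$ contains at most $2^s$ integers.

Suppose instead that $\nu\ge s$, and put $\Delta=j_{\nu-s}-k_{\nu-s}$. Then $0\le\Delta<2^{s+1}\le q/2$, so (13) gives $\Delta^2<\Xi\beta^s$. By the choice of $s$,
$$j-k<2^{\nu-s}(\Delta+1)\le2^{\nu-s}\cdot2\sqrt{\Xi\beta^s}\le2^{\nu-2\ell}.$$
The interval $[k,j]$ contains a multiple of $2^\nu$. Every integer in it therefore has equal bits in positions $\nu-2\ell,\dots,\nu-1$. These positions include a whole block, so the interval contains no mixed integer.

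Each jump thus covers at most $2^s$ mixed integers. Reaching an index of at least $2^{m-1}$ requires at least
$$K_0=2^{m(1-1/\ell)-s-1}=\Omega(\epsilon^{-\alpha})$$
jumps.

With a cap $K<K_0$, the algorithm exhausts the cap, and a shortest route under its final matrix has index $j<2^{m-1}$. Then $\widehat\delta\le v_j$, and (9) and (11) give
$$\delta-\widehat\delta\ge v_{2^m-1}-v_j\ge\kappa\lambda u\beta^{m-1}=\frac{\kappa\lambda}{81\beta q^2}.$$
This positive constant is independent of $\epsilon$, which proves assertion 2. ∎
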